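\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\olim}{\overline{\lim}}
\DeclareMathOperator*{\ulim}{\underline{\lim}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\FF}{{\mathbb F}_2}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\hb}{\hat b}
\newcommand{\hmu}{\hat\mu}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{On Worst-Case Dependent Arrivals for the Infinite Server Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the infinite server queue when the service times are iid and independent of the arrivals, while the inter-arrival times are only stationary, ergodic and $k$-wise independent. For arbitrary service and inter-arrival distributions, we give an explicit series that converges if and only if the queue is stable under every pairwise independent arrival sequence with the given marginal. Necessity comes from one 3-wise independent sequence of uniform variables, which is a worst case for all pairs of distributions. We identify the inter-arrival distributions for which this test differs from Erickson's test for renewal arrivals, and show that 4-wise independence restores the latter. By contrast, no finite $k$ settles recurrence versus transience: for every non-degenerate light-tailed inter-arrival distribution, we construct an irregular service distribution for which the renewal classification fails at every $k$. Finally, the Pareto tail formula stated by Foss and Glynn for finite mean ergodic arrivals is valid under pairwise independence, but it holds for all ergodic arrivals with a given marginal if and only if the reciprocal of the inter-arrival time has finite mean. In particular, it can fail with exponential marginals.
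\end{abstract}

Keywords: Infinite server queue, maximum dater, pairwise independence, infinite mean distributions

\section{Introduction}

When the inputs to a queue have finite means, stability is usually decided by the ergodic theorem, and dependence among the inter-arrival times plays no role. When the means are infinite, the available explicit tests rest on renewal theory. The purpose of this paper is to determine how much independence the arrivals to an infinite server queue must have before the marginal distributions determine its behavior, and what the correct conditions are when they have less.

Let $s_n$ be the service time of customer $n$, and let $t_n$ be the time between the arrivals of customers $n-1$ and $n$. The \textit{maximum dater} $X_n$ is the time needed to empty the system if the input is switched off just after customer $n$ arrives. It obeys
\begin{equation}\label{rec}
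X_{n+1}=\max(X_n-t_{n+1},\,s_{n+1}),
\end{equation}
and we call the queue \textit{stable} if \eqref{rec} has a finite stationary solution. Fix distributions $F$ and $G$ on $(0,\infty)$, with tails $\bar F$ and $\bar G$. Let $\A_k(G)$ be the class of stationary ergodic sequences $(t_n:n\in\Z)$ with marginal $G$ in which any $k$ terms are independent. Thus $\A_1(G)$ contains all stationary ergodic sequences with marginal $G$. We work throughout with the $G/GI/\infty$ model:
\begin{quote}
\textbf{A.} $(s_n:n\in\Z)$ is an independent and identically distributed (iid) sequence with distribution $F$, independent of $(t_n:n\in\Z)\in\A_1(G)$.
\end{quote}

Our starting point is the work of S.~Foss and P.W.~Glynn (2025). Under A, they characterize stability by the a.s.\ convergence of a random series, and they state tail asymptotics for the stationary maximum dater. For iid arrivals they also give conditions for recurrence and transience, and their Remark 3 asks for a theory in terms of marginal distributions. For stability with iid arrivals, such a test is known. With $m(x)=\E\min(t_1,x)$, it is the finiteness of
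\[
J=\E\,\frac{s_1}{m(s_1)};
\]
see Theorem 2.1 of C.M.~Goldie and R.A.~Maller (2000). The integral is that of K.B.~Erickson (1973), and it also governs the single server queue when $\E\,t_1=\infty$.

Since the strong law of large numbers needs only pairwise independence (N.~Etemadi (1981)), one might expect the same of this test. Our main result shows that a different test takes its place. For $r>1$, let $b_r$ be the positive solution of $b_r=r\,m(b_r)$, put $\mu_r=m(b_r)$, and set
\begin{equation}\label{K}
K=\sum_{n=2}^\infty\frac1{n^2}\sum_{r=2}^n\min\bigl(1,\,n\bar F(n\mu_r)\bigr).
\end{equation}
Theorem \ref{thm1} states, with no moment or regularity condition on $F$ or $G$, that the queue is stable for every arrival sequence in $\A_k(G)$ if and only if
\[
\E\,s_1<\infty\quad(k=1),\qquad K<\infty\quad(k=2,3),\qquad J<\infty\quad(k\ge4).
\]
The same holds for the single server queue when $\E\,t_1=\infty$. The main work is in the middle case. In Section 2 we build a single 3-wise independent sequence whose quantile transform makes the queue unstable whenever any pairwise independent sequence does. Section 3 proves the theorem, and shows that the tests $J$ and $K$ agree for all $F$ exactly when $\olim_{x\to\infty}x\bar G(x)/m(x)<1$.

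The closest work on limited independence that we know of concerns finite hash tables. A.~Pagh, R.~Pagh and M.~Ru\v zi\'c (2009) and M.~P\u atra\c scu and M.~Thorup (2016) determine the independence needed for linear probing to have optimal expected cost. We borrow from them the use of second and fourth moments on dyadic blocks, and from the latter paper the idea of splitting blocks independently down a binary tree. Random linear maps over the field with two elements are a standard source of limited independence; see J.L.~Carter and M.N.~Wegman (1979). Stationary ergodic $k$-wise independent sequences that violate the central limit theorem were built by R.C.~Bradley and A.R.~Pruss (2009).

Section 4 turns to recurrence and transience. For iid inputs, criteria have been given by M.P.W.~Zerner (2018) under boundedness and regularity conditions, by G.~Alsmeyer, D.~Buraczewski and A.~Iksanov (2017) for the related affine recursion, and by S.~Popov (2025) for Poisson arrivals. Theorem \ref{thm2} shows that when $G$ is non-degenerate and has an exponential moment, no criterion in terms of the marginals can cover all $F$ and all of $\A_k(G)$, however large $k$ is.

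Section 5 deals with Pareto service times and finite mean inputs. The tail formula of Foss and Glynn turns out not to hold in the generality in which it is stated. Theorem \ref{thm3} proves it on $\A_2(G)$, and shows that it holds on all of $\A_1(G)$ if and only if $\E(1/t_1)<\infty$.

\section{An Affine Construction of the Arrival Sequence}

Let $\FF=\{0,1\}$ be the field with two elements, and let $\mathbb V$ be the vector space of sequences $v=(v(1),v(2),\dots)$ over $\FF$. A random element of $\mathbb V$ is \textit{uniform} if its coordinates are iid fair bits. In that case $\bar v=\sum_l v(l)2^{-l}$ is uniform on $(0,1)$.

An \textit{$i$-flat} is an affine subspace of dimension $i$, so it has $2^i$ points. We define a \textit{random listing} of an $i$-flat $B$ recursively. For $i=0$, write down the single point. For $i\ge1$, choose an $(i-1)$-flat $B'\subset B$ uniformly. Then write a random listing of $B'$, followed by an independent random listing of the parallel flat $B\setminus B'$. Affine bijections carry random listings to random listings.

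Let $v_0,v_1,\dots$ be iid and uniform on $\mathbb V$, and put
\[
\Phi(z)=v_0+z(1)v_1+\dots+z(i)v_i,\qquad z\in\FF^i .
\]
This map is a.s.\ injective. If $z_0,\dots,z_q$ are affinely independent, the vectors $(1,z_j)$ are linearly independent, and hence
\begin{equation}\label{aff}
\Phi(z_0),\dots,\Phi(z_q)\ \text{are iid and uniform on }\mathbb V .
\end{equation}
Let $\zeta=(\zeta_1,\dots,\zeta_{2^i})$ be a random listing of $\FF^i$, independent of $\Phi$. Write $\lambda_i$ for the law of the word $(\Phi(\zeta_1),\dots,\Phi(\zeta_{2^i}))$. By \eqref{aff}, each half of this word has law $\lambda_{i-1}$.

To obtain a two-sided sequence, let $\omega=(\omega_h:h\ge0)$ be iid fair bits, and put
\[
I_i=\{0,1,\dots,2^i-1\}-\sum_{h<i}\omega_h2^h .
\]
Then $I_0=\{0\}$, each $I_i$ is one of the two halves of $I_{i+1}$, and $\bigcup_iI_i=\Z$ a.s. Kolmogorov's extension theorem provides a sequence $(u_n:n\in\Z)$ such that, conditional on $\omega$, the word $(u_n:n\in I_i)$ has law $\lambda_i$ for every $i$. We write $\{u_n:n\in I_i\}=u_0+V_i$, where $V_i$ is a linear subspace of $\mathbb V$.

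\begin{proposition}\label{p1}~
\begin{enumerate}[label=\alph*)]
\item The $u_n$'s are uniform and 3-wise independent.
\item The sequence $(u_n:n\in\Z)$ is stationary and ergodic.
\item $\omega$, $u_0$ and $(V_i:i\ge1)$ are independent, and $(V_i:i\ge1)$ has the law of $(\mathrm{span}(v_1,\dots,v_i):i\ge1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
A line over $\FF$ has two points, so any three distinct points are affinely independent. Conditioning on $\omega$ and $\zeta$ and applying \eqref{aff} gives a).

For b), let $f$ be a measurable function on $\mathbb V^d$ with $|f|\le1$. For a word of length $2^i$, let $f_i$ be $2^{-i}$ times the sum of $f$ over all of its windows of $d$ consecutive letters. The position of $0$ in $I_i$ is uniform and independent of the word written on $I_i$. Therefore, for each $n$,
\[
\E f(u_n,\dots,u_{n+d-1})=\lim_{i\to\infty}\int f_i\,d\lambda_i .
\]
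The right side, which we call $c$, does not depend on $n$. This proves stationarity.

Now fix $h<i$, and cut $\zeta$ into $2^{i-h}$ consecutive subwords of length $2^h$. Take two of them, and let $2^{g+1}$ be the length of the smallest dyadic subword containing both. The two halves of that subword list parallel $g$-flats, with a common direction space $D^*$. Our two subwords list $h$-flats $B$ and $B'$, one in each half. Given the halves, the direction spaces $D,D'$ of $B,B'$ are independent and uniform among the $h$-dimensional subspaces of $D^*$. So, for $h\ge1$,
\[
\PP(D\cap D'\ne\{0\})\le\frac{(2^h-1)^2}{2^g-1}\le4^h2^{-g}.
\]
If $D\cap D'=\{0\}$, the union of an affine basis of $B$ and one of $B'$ is affinely independent, because the difference between a point of $B$ and a point of $B'$ lies outside $D^*$. By \eqref{aff}, conditional on $(B,B')$, the images under $\Phi$ of the two subwords each have law $\lambda_h$, and they are independent when $D\cap D'=\{0\}$. The values of $f_h$ on these images thus have covariance at most $4^h2^{-g}$ in absolute value.

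For fixed $h$, the fraction of pairs for which $g$ is below any given bound vanishes as $i\to\infty$. Hence the average of $f_h$ over the $2^{i-h}$ images has variance tending to $0$. This average differs from $f_i$ by at most $d2^{-h}$, so
\[
\olim_{i\to\infty}\|f_i-c\|_{L^2(\lambda_i)}\le d2^{-h}+\Bigl|\int f_h\,d\lambda_h-c\Bigr| .
\]
Letting $h\to\infty$ shows that $f_i(u_n:n\in I_i)\to c$ in probability. By Birkhoff's theorem, applied in both time directions, the same quantity converges a.s.\ to the conditional expectation of $f(u_0,\dots,u_{d-1})$ given the invariant $\sigma$-algebra. That conditional expectation is therefore constant for every $f$ and $d$, which gives ergodicity.

For c), condition on $\omega$ and $\zeta$. The sets $u_0+V_h$, $0\le h\le i$, are then the images under $\Phi$ of a fixed increasing chain of flats. Choose affinely independent $z_0,\dots,z_i$ such that $z_0,\dots,z_h$ generate the $h$'th flat of the chain. By \eqref{aff}, $\Phi(z_0)$ and the differences $\Phi(z_h)-\Phi(z_0)$, $1\le h\le i$, are iid and uniform. This yields c).
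\end{proof}

The feature of this sequence that we need is that the $\bar u_n$'s sometimes avoid a neighborhood of $0$ for an unusually long time. Let $\rho_i\in\{1,\dots,i+1\}$ be the least $l$ for which the projection of $V_i$ on the first $l$ coordinates is a proper subspace of $\FF^l$. If the projection of $u_0$ lies outside this subspace, no point of $u_0+V_i$ begins with $l$ zeros. So, with $\mathcal V=\sigma(V_i:i\ge1)$,
\begin{equation}\label{miss}
\PP(\bar u_n\ge2^{-\rho_i}\text{ for all }n\in I_i\mid\mathcal V)\ge1/2 .
\end{equation}
The next result is a converse Borel--Cantelli lemma for the $\rho_i$'s.

\begin{proposition}\label{p2}
Let $w_{i,l}\in[0,1]$ for $1\le l\le i$, and put $w_{i,i+1}=0$. If $\sum_{1\le l\le i}2^{l-i}w_{i,l}=\infty$, then $\PP(\sum_{i\ge1}w_{i,\rho_i}=\infty)>0$.
\end{proposition}

\begin{proof}
By Proposition \ref{p1} c), we may take $\rho_i$ to be the index of the first row that lies in the span of the preceding rows, in the matrix with columns $v_1,\dots,v_i$. For $l\le i$,
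\begin{equation}\label{rho}
\PP(\rho_i=l)=2^{l-1-i}\prod_{h=0}^{l-2}(1-2^{h-i})\ge2^{l-2-i}.
\end{equation}
Let $j>i$, so that $\rho_j\ge\rho_i$. On $\{\rho_i=l\}$ the first $l$ rows satisfy exactly one non-trivial linear relation. It persists in $j-i$ further columns with probability $2^{i-j}$, so $\PP(\rho_j=l\mid\rho_i=l)=2^{i-j}$. If $l<l'\le j$, the event $\{\rho_i=l\}$ is determined by the rows preceding row $l'$, and hence
\[
\PP(\rho_j=l'\mid\rho_i=l)\le2^{l'-1-j}\le2\,\PP(\rho_j=l').
\]
With $Y_i=w_{i,\rho_i}$, it follows that $\E\,Y_iY_j\le\E\,Y_i\,(2^{i-j}+2\,\E\,Y_j)$. The sums $Z_n=Y_1+\dots+Y_n$ therefore satisfy
\[
\E\,Z_n^2\le3\,\E\,Z_n+2(\E\,Z_n)^2,
\]
and $\E\,Z_n\to\infty$ by \eqref{rho}. The Paley--Zygmund inequality now gives $\ulim_n\PP(Z_n\ge\E\,Z_n/2)\ge1/8$, so $Z_n\to\infty$ with probability at least $1/8$.
\end{proof}

\section{Stability of the $G/GI/\infty$ Queue under Limited Independence}

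Stationary solutions are built from the time-reversed input. Each class $\A_k(G)$ is closed under time reversal, so in this section and in Section 5 we number the customers backwards, writing $s_n$ for $s_{-n}$ and $t_n$ for $t_{1-n}$. Put $T_n=t_1+\dots+t_n$, $S_n=s_1+\dots+s_n$, and
\[
X_\infty=\sup_{n\ge0}\,(s_n-T_n),\qquad M_\infty=\sup_{n\ge0}\,(S_n-T_n).
\]
The infinite server queue is stable exactly when $X_\infty<\infty$ a.s., and $X_\infty$ is then the stationary maximum dater. The variable $M_\infty$ plays the same role for the single server waiting time; see R.M.~Loynes (1962). Clearly, $X_\infty\le\max(s_0,M_\infty)$.

Proposition 2 c) of Foss and Glynn (2025) states that, under A, $X_\infty<\infty$ a.s.\ if and only if $\sum_n\bar F(T_n)<\infty$ a.s. The event $\{X_\infty<\infty\}$ is invariant for the ergodic sequence $((s_n,t_n):n\in\Z)$. Consequently,
\begin{equation}\label{unst}
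\PP\Bigl(\sum_n\bar F(T_n)=\infty\Bigr)>0\quad\text{implies}\quad X_\infty=M_\infty=\infty\ \text{a.s.}
\end{equation}
We also use a standard fact. If $c_n\ge0$ are constants with $\sum_nc_n=\infty$, and $\PP(B_n)\ge\epsilon>0$ for all large $n$, then
\begin{equation}\label{div}
\PP\Bigl(\sum_nc_nI(B_n)=\infty\Bigr)\ge\epsilon .
\end{equation}
(Otherwise the sum is bounded on an event of probability greater than $1-\epsilon$, and integrating it over that event gives a contradiction.)

Put $U(x)=x/m(x)$. Since $1/U(x)=\E\min(t_1/x,1)$, the function $U$ is continuous and non-decreasing from $1$ to $\infty$, and strictly increasing where it exceeds $1$. So $b_r=U^{-1}(r)$ is well defined, $b_r\nearrow\infty$, $\mu_r=b_r/r$ is non-decreasing, and
\begin{equation}\label{br}
\bar G(b_r)\le m(b_r)/b_r=1/r,\qquad\bar F(b_r)=\PP(U(s_1)>r).
\end{equation}
For $l\ge1$, write $\hb_l=b_{2^l}$, $\hmu_l=\mu_{2^l}$ and $a_l=2^l\bar F(\hb_l)$. Because $J=\E\,U(s_1)$, the three quantities $J$, $\sum_{n\ge2}\bar F(b_n)$ and $\sum_la_l$ are finite together. For $c>0$, let
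\[
w_{i,l}(c)=\min\bigl(1,\,2^i\bar F(c\,2^i\hmu_l)\bigr),\qquad K(c)=\sum_{1\le l\le i}2^{l-i}w_{i,l}(c).
\]

\begin{proposition}\label{p3}
For each $c>0$, $K<\infty$ if and only if $K(c)<\infty$. Furthermore, $K<\infty$ implies $J<\infty$.
\end{proposition}

\begin{proof}
Let $K'(c)$ be the part of $K(c)$ with $l<i$. From $w_{i,i}(c)\le w_{i,i-1}(c)$ we get $K(c)\le1+3K'(c)$. From $w_{i,l}(c/2)\le2w_{i-1,l}(c)$ we get $K'(c/2)\le K(c)$. As $K(c)$ is non-increasing in $c$, its finiteness does not depend on $c$.

The general term of the double series \eqref{K} is non-increasing in $n$ and in $r$, and equals $4^{-i}w_{i,l}(1)$ at $(n,r)=(2^i,2^l)$. Grouping the terms dyadically gives $K'(1)/4\le K\le K(1)$. Finally, the terms of $K(1)$ with $l=i$ add up to $\sum_l\min(1,a_l)$.
\end{proof}

Let $Q(y)=\inf\{x:\bar G(x)\le y\}$ for $0<y<1$. By Proposition \ref{p1}, the sequence $(Q(\bar u_n):n\in\Z)$ belongs to $\A_3(G)$.

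For $k=1$ we need a simpler family of examples, of the kind used by P.~Doukhan, P.~Massart and E.~Rio (1994). Given a measurable $q:(0,\infty)\to(0,1]$, the \textit{$q$-chain} is the stationary Markov chain with marginal $G$ and transition kernel
\[
(1-q(x))\,\delta_x(dy)+q(x)\,\frac{q(y)\,G(dy)}{\int q\,dG}.
\]
The kernel is reversible with respect to $G$. Each bounded harmonic function $f$ equals the constant $\int fq\,dG/\int q\,dG$, so the chain is ergodic and belongs to $\A_1(G)$.

\begin{theorem}\label{thm1}
Assume A. Put $C_1=\E\,s_1$, $C_2=C_3=K$, and $C_k=J$ for $k\ge4$.
\begin{enumerate}[label=\alph*)]
\item If $C_k<\infty$, then $X_\infty<\infty$ a.s.\ for every arrival sequence in $\A_k(G)$. If in addition $\E\,t_1=\infty$, then $S_n/T_n\to0$ and $M_\infty<\infty$ a.s.
\item If $C_k=\infty$, then $X_\infty=M_\infty=\infty$ a.s.\ for some arrival sequence in $\A_k(G)$. For $k=2,3$, one may always take $t_n=Q(\bar u_n)$.
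\item If $J=\infty$, then $X_\infty=M_\infty=\infty$ a.s.\ for every arrival sequence in $\A_1(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a). If $\E\,s_1<\infty$, the assertions follow from $s_n/n\to0$, $S_n/n\to\E\,s_1$ and $T_n/n\to\E\,t_1\in(0,\infty]$. So let $k\ge2$. Then $J<\infty$, and since $J\ge\E\,s_1/\E\,t_1$ when $\E\,t_1<\infty$, we may assume that $\E\,t_1=\infty$. It is enough to show that $S_n/T_n\to0$ a.s.

Put $\kappa=1$ if $k\le3$ and $\kappa=2$ if $k\ge4$, and write $w_{i,l}=w_{i,l}(1)$. Then
\begin{equation}\label{sum}
\sum_{1\le l\le i}2^{\kappa(l-i)}w_{i,l}<\infty .
\end{equation}
For $\kappa=1$ this is Proposition \ref{p3}, and for $\kappa=2$ it follows from $w_{i,l}\le2^{i-l}a_l$.

The centered variables $\min(t_j,b_r)-\mu_r$ are bounded in absolute value by $b_r$, and have variance at most $b_r\mu_r$. Under pairwise independence, Chebyshev's inequality gives
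\begin{equation}\label{cheb}
\PP(T_n\le n\mu_r/2)\le4r/n .
\end{equation}
Under 4-wise independence, the sum of $n$ of these variables has fourth moment at most $nb_r^3\mu_r+3n^2b_r^2\mu_r^2$. The same probability is then at most $64(r/n)^2$ for $r\le n$.

Let $L_i$ be the largest $l\in\{1,\dots,i\}$ for which $T_{2^i}>2^{i-1}\hmu_l$, with $L_i=0$ if there is none. The two bounds show that
\begin{equation}\label{L}
\PP(L_i\le l)\le256\cdot2^{\kappa(l-i)},\qquad0\le l\le i .
\end{equation}
In particular, $L_i\to\infty$ a.s.

We next bound the service times. Fix $\epsilon\in(0,1)$ and put $m_+(x)=\E\min(s_1,x)$. For $1\le l\le i$, write $S_{2^{i+1}}=S'_{i,l}+S''_{i,l}$, where
\[
S'_{i,l}=\sum_{j=1}^{2^{i+1}}\min(s_j,\hb_l),\qquad S''_{i,l}=\sum_{j=1}^{2^{i+1}}(s_j-\hb_l)^+ .
\]
Because $m$ is non-decreasing, $\min(x/\hb_l,1)\le\min(2^{-l}U(x),1)$. Chebyshev's inequality therefore yields
\begin{align*}
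&\sum_{1\le l\le i}\PP\bigl(S'_{i,l}>2^{i+1}m_+(\hb_l)+\epsilon2^i\hmu_l\bigr)\\
&\qquad\le\frac2{\epsilon^2}\sum_{1\le l\le i}2^{2l-i}\,\E\min(2^{-l}U(s_1),1)^2\le\frac{16J}{\epsilon^2}<\infty,
\end{align*}
where we used $\sum_l2^l\min(2^{-l}y,1)^2\le4y$. For $S''_{i,l}$, truncation of the $s_j$'s at $2^i\hmu_l$ and Markov's inequality give
\begin{align*}
\PP(S''_{i,l}>\epsilon2^i\hmu_l)&\le2^{i+1}\bar F(2^i\hmu_l)+\frac2{\epsilon\hmu_l}\int_{2^l\hmu_l}^{2^i\hmu_l}\bar F(x)\,dx\\
&\le\frac2\epsilon\sum_{h=l}^i2^h\bar F(2^h\hmu_l).
\end{align*}
The left side is at most $1$, so each term of the last sum may be replaced by $w_{h,l}$. Since $L_i$ is independent of the service times, \eqref{L} and \eqref{sum} imply that
\begin{align*}
\sum_{1\le l\le i}\PP(L_i=l,\ S''_{i,l}>\epsilon2^i\hmu_l)
&\le\frac{512}\epsilon\sum_{1\le l\le h\le i}2^{\kappa(l-i)}w_{h,l}\\
&\le\frac{1024}\epsilon\sum_{1\le l\le h}2^{\kappa(l-h)}w_{h,l}<\infty .
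\end{align*}
By the Borel--Cantelli lemma, a.s.\ for all large $i$ and all $n\in[2^i,2^{i+1}]$,
\[
\frac{S_n}{T_n}\le\frac{S_{2^{i+1}}}{2^{i-1}\hmu_{L_i}}\le4\,\frac{m_+(\hb_{L_i})}{m(\hb_{L_i})}+4\epsilon .
\]
Now $\min(s_1,x)/m(x)\le U(s_1)$ for all $x$, and $m(x)\to\infty$. Dominated convergence gives $m_+(x)/m(x)\to0$. Since $L_i\to\infty$ and $\epsilon$ is arbitrary, a) follows.

For c), Markov's inequality gives $\PP(T_n\ge b_{2n})\le n\,m(b_{2n})/b_{2n}=1/2$, whatever the dependence. Also,
\[
\sum_n\bar F(T_n)\ge\sum_n\bar F(b_{2n})\,I(T_n<b_{2n}),
\]
and $\sum_n\bar F(b_{2n})=\infty$. So c) follows from \eqref{div} and \eqref{unst}. This also proves b) for $k\ge4$.

We turn to b) for $k=2,3$. Let $K=\infty$ and $t_n=Q(\bar u_n)$. Condition on $\mathcal V$, and consider an index $i$ with $l=\rho_i\le i$. By \eqref{br}, $\bar u_n\ge2^{-l}$ implies $t_n\le\hb_l$. So, by \eqref{miss}, with probability at least $1/2$,
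\[
\sum_{n\in I_i}t_n=\sum_{v\in V_i}\min\bigl(Q(\overline{u_0+v}),\,\hb_l\bigr).
\]
Each $u_0+v$ is conditionally uniform. The right side thus has mean $2^i\hmu_l$, and it exceeds four times this value with probability at most $1/4$. These two events depend only on $u_0$ and $V_i$. Independently of them, $\omega_{i-1}=0$ with probability $1/2$, and then $I_i\supset\{1,\dots,2^{i-1}\}$. We conclude that
\[
\PP(T_{2^{i-1}}\le4\cdot2^i\hmu_{\rho_i}\mid\mathcal V)\ge1/8\quad\text{on }\{\rho_i\le i\}.
\]
When $T_{2^{i-1}}\le4\cdot2^i\hmu_{\rho_i}$, we have $2^i\bar F(T_{2^{i-1}})\ge w_{i,\rho_i}(4)$. By Propositions \ref{p3} and \ref{p2}, the $\mathcal V$-measurable series $\sum_iw_{i,\rho_i}(4)I(\rho_i\le i)$ diverges with positive probability. Applying \eqref{div} conditionally on $\mathcal V$, we find that $\sum_i2^i\bar F(T_{2^{i-1}})$ also diverges with positive probability. So does $\sum_n\bar F(T_n)$, by Cauchy condensation, and \eqref{unst} applies.

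Finally, let $k=1$ and $\E\,s_1=\infty$. Then $\sum_n\bar F(ny)=\infty$ for every $y>0$, so there is a positive sequence $y_n\nearrow\infty$ with $\sum_n\bar F(ny_n)=\infty$. Take the $q$-chain with $q(x)=1/\min\{n\ge1:y_n\ge x\}$. For $x>y_n$ we have $q(x)\le1/n$, so reversibility gives
\[
\PP(T_n>ny_n)\le\PP\bigl(\max_{1\le j\le n}t_j>y_n\bigr)\le\bar G(y_n)+n\,\PP(t_2\le y_n<t_1)\le2\bar G(y_n).
\]
This tends to $0$, and \eqref{div} and \eqref{unst} complete the proof.
\end{proof}

Theorem \ref{thm1} divides the pairs $(F,G)$ into three classes. Under pairwise independent arrivals the queue is always stable if $K<\infty$, and never stable if $J=\infty$. If $J<\infty=K$, both outcomes occur. We now determine when the last case can arise. Put
\[
\gamma=\olim_{x\to\infty}\frac{x\bar G(x)}{m(x)}\in[0,1].
\]

\begin{proposition}\label{p4}~
\begin{enumerate}[label=\alph*)]
\item If $\gamma<1$, then for every $F$, $K<\infty$ if and only if $J<\infty$.
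\item If $\gamma=1$, there is an $F$ for which $J<\infty$ and $K=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $\log U$ is locally absolutely continuous, with derivative $(1-x\bar G(x)/m(x))/x$ a.e. So, if $\gamma<1$, there is an integer $d$ with $\hb_{l+1}\le2^d\hb_l$ for all $l$. With $j=\lfloor(i-l)/d\rfloor$, we then have $2^i\hmu_l=2^{i-l}\hb_l\ge\hb_{l+j}$, and so $2^{l-i}w_{i,l}(1)\le2^{-j}a_{l+j}$. Hence $K(1)\le2d\sum_la_l$, which together with Proposition \ref{p3} gives a).

For b), note that if $x\bar G(x)\ge(1-\epsilon)m(x)$, then
\[
m(\epsilon x)\le\E\,t_1I(t_1\le x)+\epsilon x\bar G(x)\le2\epsilon\,m(x),
\]
so $U(\epsilon x)\ge U(x)/2$. For each $j\ge2$, choose such a point $x_j$ for $\epsilon=2^{-j}$, and define $l_j$ by $2^{l_j+1}\le U(x_j)<2^{l_j+2}$. We can arrange that $1\le l_2<l_3<\cdots$, and then $\hb_{l_j}\le2^{-j}x_j$.

Let $F$ put mass $c_j2^{-l_j}$ at $2x_j$, where $c_j=c/(j\log^2j)$ and $c$ normalizes the total mass. Since $U(2x)\le2U(x)$, we have $J\le8\sum_jc_j<\infty$. On the other hand,
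\[
2^{-h}w_{l_j+h,\,l_j}(1)\ge\min(2^{-h},c_j),\qquad0\le h\le j .
\]
For large $j$ these terms add up to at least $c_j\log j$, so $K(1)=\infty$.
\end{proof}

\begin{example}
If $\bar G$ is regularly varying with index $-\beta$, where $0<\beta\le1$, Karamata's theorem gives $\gamma=1-\beta$. Erickson's test then holds for all pairwise independent arrivals. This is a consequence of regularity, and moments of order below one do not replace it. Let $G$ put mass proportional to $j!/x_j$ at $x_j=2^{2^j}$, $j\ge1$. Evaluating $x\bar G(x)/m(x)$ just below $x_j$ shows that $\gamma=1$. Here $\E\,t_1^p<\infty$ for all $p\in(0,1)$. Since $U(x)\ge x^p/\E\,t_1^p$, the service times of Proposition \ref{p4} b) also have all such moments.
\end{example}

\begin{example}
Suppose that, for some $\eta>0$,
\[
\bar G(x)\sim\frac1{\log x},\qquad\bar F(x)\sim\frac1{\log x\,\log\log x\,(\log\log\log x)^\eta}
\]
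as $x\to\infty$. Then $U(x)\sim\log x$, $\log\hb_l\sim2^l$, and $a_l$ is of order $1/(l\log^\eta l)$. The term $2^{-h}w_{l+h,l}(1)$ is at most $\min(2^{-h},a_l)$, and is of that order for $h\le2^l$. So $K<\infty$ if and only if $\sum_la_l\log l<\infty$. With renewal arrivals, the infinite server and single server queues are therefore stable exactly when $\eta>1$. They are stable for all pairwise independent arrivals exactly when $\eta>2$.
\end{example}

\section{Recurrence and Transience under Limited Independence}

We now return to the forward numbering of customers, with $T_n=t_1+\dots+t_n$. Call the queue \textit{recurrent} if $\ulim_nX_n<\infty$ a.s., and \textit{transient} if $X_n\to\infty$ a.s. Because $T_n\to\infty$, any two solutions of \eqref{rec} eventually coincide. These notions thus depend neither on the initial value nor on the starting time. In contrast with Theorem \ref{thm1}, there is no order of independence at which the renewal classification is restored.

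\begin{theorem}\label{thm2}
Assume A. Suppose that $G$ is not a point mass, and that $\E\exp(\theta_0t_1)<\infty$ for some $\theta_0>0$.
\begin{enumerate}[label=\alph*)]
\item There is an $F$ such that the queue is transient for iid arrivals, while for every $k$ it is recurrent for some arrival sequence in $\A_k(G)$.
\item There is an $F$ such that the queue is recurrent for iid arrivals, while for every $k$ it is transient for some arrival sequence in $\A_k(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The arrivals come from the classical parity construction. Choose $z$ with $0<\bar G(z)<1$, and put $\psi(y)=(I(y>z)-\bar G(z))/2$. For $d\ge2$ and $\sigma\in\{-1,0,1\}$, let the blocks $(t_{nd+1},\dots,t_{nd+d})$, $n\in\Z$, be iid under $\PP^{d,\sigma}$, with density
\[
1+\sigma\psi(y_1)\cdots\psi(y_d)
\]
with respect to $G(dy_1)\cdots G(dy_d)$. Any $d-1$ of the $t_n$'s are iid with law $G$, and $\sigma=0$ gives the iid sequence. An independent shift, uniform on $\{0,\dots,d-1\}$, produces a member of $\A_{d-1}(G)$ without affecting recurrence or transience. So we may work under $\PP^{d,\sigma}$. We omit the superscripts when they are fixed, and replace them by $0$ when $\sigma=0$.

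For $0<\theta\le\theta_0$, put $\phi(\theta)=\E\,e^{\theta t_1}$ and $\chi(\theta)=\E\,\psi(t_1)e^{\theta t_1}$. Then $0<\chi(\theta)\le\phi(\theta)/2$ and
\[
\E^{d,\sigma}e^{\theta T_d}=\phi(\theta)^d+\sigma\chi(\theta)^d .
\]
Choose $p_0\in(0,1)$ and $d_0\ge2$ so that $((1-p_0)\phi(\theta_0))^d(1-2^{-d})>1$ for all $d\ge d_0$. For $0<p\le p_0$ and $d\ge d_0$, the equation $(1-p)^d\,\E^{d,\sigma}e^{\theta T_d}=1$ has a unique root $\theta^{d,\sigma}(p)\in(0,\theta_0)$, and
\begin{equation}\label{roots}
\theta^{d,1}(p)<\theta^0(p)<\theta^{d,-1}(p).
\end{equation}
We will choose $F$ so that it detects these differences.

Let $0=x_0<x_1<\cdots$ tend to $\infty$, and let $p_0>p_1>\cdots$ tend to $0$. Define $F$ by $s_1\ge1$ and
\[
\bar F(1+x)=p_j\quad\text{for }x_j\le x<x_{j+1}.
\]
Take $X_0=1$ and put $\Pi_n=\prod_{i=0}^{n-1}F(1+T_i)$. Reversing $(t_1,\dots,t_{nd})$ preserves its law, so $\PP(X_{nd}=1)=\E\,\Pi_{nd}$. The sequence $(X_{nd}:n\ge0)$ is a Markov chain, and $\Pi_n$ is non-increasing. So, if $\sum_n\E\,\Pi_n=\infty$, this chain returns to $1$ infinitely often a.s., and the queue is recurrent.

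Suppose instead that $\sum_n\E\,\Pi_n<\infty$. Given $y$, choose $h$ with $\PP(T_{hd}\ge y)\ge1/2$, and put $n'=(\lceil n/d\rceil+h)d$. Consider the event that $s_{n+1}=\dots=s_{n'}=1$ and $T_{n'}-T_{n'-hd}\ge y$. It is independent of $X_n$, and together with $X_n\le y$ it forces $X_{n'}=1$. Thus
\[
\PP(X_n\le y)\le2(1-p_0)^{-(h+1)d}\,\PP(X_{n'}=1).
\]
This is summable in $n$, so the queue is transient.

Let $\nu_j=\min\{n\ge0:T_n\ge x_j\}$ and $\pi_j=\E\,\Pi_{\nu_j}>0$. For $\nu_j\le n<\nu_{j+1}$ we have $\Pi_n-\Pi_{n+1}=p_j\Pi_n$. The series that decides recurrence is therefore
\begin{equation}\label{crit}
\sum_{n=0}^\infty\E\,\Pi_n=\sum_{j=0}^\infty\frac{\pi_j-\pi_{j+1}}{p_j}.
\end{equation}

Suppose that $x_0,\dots,x_j$ and $p_0,\dots,p_j$ have been chosen. Then $\pi_{j+1}$ is a function of $x=x_{j+1}$ alone. Write $p=p_j$ and $\theta=\theta^{d,\sigma}(p)$, and let $N$ be the first multiple of $d$ with $T_N\ge x$. We have
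\[
(1-p_0)^{\nu_j}(1-p)^N\le\Pi_{\nu_{j+1}}\le(1-p)^{N-d}.
\]
Let $\widehat\PP$ be the probability obtained by multiplying the density of each block by $(1-p)^de^{\theta(y_1+\dots+y_d)}$. Changing measure at the stopping time $N$ gives
\[
\widehat\E\,(1-p_0)^{\nu_j}e^{-\theta T_N}\le\pi_{j+1}\le(1-p)^{-d}e^{-\theta x}.
\]
Since $\theta<\theta_0$, the block sums have finite mean under $\widehat\PP$, and hence $T_N/x\to1$ $\widehat\PP$-a.s.\ as $x\to\infty$. It follows that
\[
\pi_{j+1}^{d,\sigma}=\exp\bigl(-\theta^{d,\sigma}(p_j)\,x+o(x)\bigr).
\]
By \eqref{roots}, we can choose $x_{j+1}\ge x_j+1$ so large that, for all $\sigma$ and $d_0\le d\le d_0+j$,
\[
\pi_{j+1}^{d,\sigma}\le\tfrac12\min(\pi_j^{d,\sigma},p_j),\qquad4^j\pi_{j+1}^{d,-1}\le2^j\pi_{j+1}^0\le\pi_{j+1}^{d,1}.
\]
For a) we set $p_{j+1}=2^j\pi_{j+1}^0$, and for b) we set $p_{j+1}=\pi_{j+1}^0$. In both cases $0<p_{j+1}\le p_j/2$, so the induction continues and defines $F$.

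For each $d\ge d_0$, the series \eqref{crit} now converges if and only if $\sum_j\pi_{j+1}^{d,\sigma}/p_{j+1}$ does. In case a), the terms equal $2^{-j}$ for $\sigma=0$, and are eventually at least $1$ for $\sigma=1$. In case b), they equal $1$ for $\sigma=0$, and are eventually at most $2^{-j}$ for $\sigma=-1$. Taking $d\ge\max(d_0,k+1)$ proves both assertions.
\end{proof}

\begin{remark}
Theorem \ref{thm2} covers exponential $G$, so the $M/G/\infty$ classification does not extend to $k$-wise independent exponential inter-arrival times for any $k$. The service distributions used are highly irregular, and we make no such claim for regularly varying tails. The single server queue behaves differently here. These examples have $\E\,t_1<\infty=\E\,s_1$, so its waiting times tend to infinity for every arrival sequence in $\A_1(G)$.
\end{remark}

\section{Tail Asymptotics under Dependent Arrivals}

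We again number the customers backwards. Suppose that
\begin{equation}\label{par}
\E\,t_1<\infty\quad\text{and}\quad\bar F(x)\sim\delta x^{-\alpha}\ \text{as }x\to\infty,\ \text{where }\delta>0,\ \alpha>1 .
\end{equation}
Part b) of the theorem in Section 4 of Foss and Glynn (2025) asserts that A and \eqref{par} imply
\begin{equation}\label{tail}
\PP(X_\infty>x)\sim c_*x^{1-\alpha},\qquad c_*=\frac\delta{(\alpha-1)\,\E\,t_1}.
\end{equation}
The argument given there applies the ergodic theorem inside an expectation. This step needs uniform integrability, which long runs of short inter-arrival times can destroy.

\begin{theorem}\label{thm3}
Assume A and \eqref{par}.
\begin{enumerate}[label=\alph*)]
\item \eqref{tail} holds for every arrival sequence in $\A_2(G)$.
\item If $\E(1/t_1)<\infty$, then \eqref{tail} holds for every arrival sequence in $\A_1(G)$.
\item If $\E(1/t_1)=\infty$, there are a reversible Markov chain in $\A_1(G)$ and a constant $c>0$ such that, for all large $x$,
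\[
\PP(X_\infty>x)\ge c\,g(x)\,x^{1-\alpha},
\]
where $g(x)=\E\,t_1^{-1}I(t_1\ge x^{1-\alpha})\to\infty$. In particular, \eqref{tail} fails.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $H(x)=\sum_{n\ge0}\bar F(x+T_n)$. Since $\PP(X_\infty\le x)=\E\prod_{n\ge0}F(x+T_n)$,
\begin{equation}\label{H}
\E(1-e^{-H(x)})\le\PP(X_\infty>x)\le\E\min(1,H(x)).
\end{equation}
The ergodic theorem and comparison with an integral give $x^{\alpha-1}H(x)\to c_*$ a.s. By Fatou's lemma, the lower bound in \eqref{tail} therefore holds for all arrival sequences in $\A_1(G)$.

For the upper bound, fix $\epsilon>0$ and write $H=H_1+H_2$, where $H_2$ collects the terms with $T_n<\epsilon n$. For $x\ge1$, $x^{\alpha-1}H_1(x)$ is bounded by a constant, so $\olim_xx^{\alpha-1}\E\,H_1(x)\le c_*$. It remains to show that
\begin{equation}\label{rest}
\lim_{\epsilon\searrow0}\ \olim_{x\to\infty}x^{\alpha-1}\,\E\min(1,H_2(x))=0 .
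\end{equation}

For a), take $\epsilon\le\mu_2/4$, and let $2^j$ be the least power of two with $2^j\ge x^\alpha$. By \eqref{cheb} with $r=2$, the terms of $H_2(x)$ with $n\le2^j$ have total expectation at most
\[
\bar F(x)\sum_{n=1}^{2^j}\frac8n=O(x^{-\alpha}\log x).
\]
If $T_n<\epsilon n$ for some $n\in(2^i,2^{i+1}]$, then $T_{2^i}\le2^i\mu_2/2$. The probability that $H_2(x)$ has any further term is thus at most $\sum_{i\ge j}8\cdot2^{-i}\le16x^{-\alpha}$. This gives \eqref{rest}.

For b), choose $c_0$ with $\bar F(y)\le c_0y^{-\alpha}$ for all $y>0$, and put
\[
f_n(y)=(x+ny)^{-\alpha}(2-y/\epsilon)^+,\qquad y\ge0 .
\]
This function is convex, being a product of two non-negative, non-increasing convex functions. Jensen's inequality gives $\E f_n(T_n/n)\le\E f_n(t_1)$. Hence
\[
\E\,H_2(x)\le c_0\sum_{n=1}^\infty\E f_n(t_1)\le\frac{2c_0}{\alpha-1}\,x^{1-\alpha}\,\E\,t_1^{-1}I(t_1<2\epsilon),
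\]
and \eqref{rest} follows.

For c), the function $g$ is finite and increases to $\infty$. So, for $y>0$,
\[
z(y)=\sup\bigl(\{1\}\cup\{x\ge1:g(x)\le2/y\}\bigr)
\]
is finite. Take the $q$-chain with $q(y)=\min(1,y/(2z(y)))$. Let $x$ be large, and suppose that $x^{1-\alpha}\le y\le2/g(x)$. Then $q(y)\le y/(2x)$. Given $t_1=y$, the first $\lfloor x/y\rfloor$ inter-arrival times therefore all equal $y$ with probability at least $1/2$. On that event,
\[
H(x)\ge\frac xy\,\bar F(2x)\ge\frac{c_1x^{1-\alpha}}y
\]
for a constant $c_1\in(0,1]$. The right side is at most $1$, so $1-e^{-H(x)}\ge c_1x^{1-\alpha}/(2y)$. By \eqref{H},
\[
\PP(X_\infty>x)\ge\frac{c_1}4\,x^{1-\alpha}\,\E\,t_1^{-1}I\bigl(x^{1-\alpha}\le t_1\le2/g(x)\bigr)\ge\frac{c_1}8\,g(x)\,x^{1-\alpha},
\]
because values $t_1>2/g(x)$ contribute at most $g(x)/2$ to $g(x)$.
\end{proof}

\begin{example}
If $G$ is exponential, then $g(x)$ is of order $\log x$, so the stationary tail can exceed \eqref{tail} by at least a logarithmic factor. If $G$ is a gamma distribution with shape $\beta<1$, the lower bound in c) is of order $x^{-\beta(\alpha-1)}$, and even the exponent in \eqref{tail} is lost.
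\end{example}

For the single server queue, the sensitivity of subexponential asymptotics to dependence in the arrival stream was studied by S.~Asmussen, H.~Schmidli and V.~Schmidt (1999). Theorem \ref{thm3} shows that an unlimited supply of servers does not remove this sensitivity when the system is observed at arrival epochs.

\end{document}
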